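\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\usepackage[margin=0.8in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}_D}

\begin{document}

\title{\textbf{Formal Control of Observed Entropy\\ in Stochastic Systems with Bounded Densities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{\textit{abstract:}} An observer of a control system often sees only which of finitely many cells the state occupies. The entropy of this cell sequence measures how predictable the system is to that observer. Existing abstraction bounds on it are guaranteed to become tight only as the cells shrink, which changes the observer. We keep the observer's $m$ cells fixed and ask how many states are needed to trade this entropy against a bounded stage cost. For Markov decision processes with finitely many actions and bounded densities, we construct a finite abstraction that brackets the optimum over all state-feedback policies and yields an $\varepsilon$-optimal controller, whether entropy is rewarded or penalized. Under a standard mixing condition, it covers the infinite horizon with $\exp\exp O(\sqrt{\log m\,\log(m/\varepsilon)})$ states. The constant depends only on the density bound, the number of actions and the mixing constant. We then prove a lower bound of the same form. For even $m$ up to a small power of $1/\varepsilon$, there are smooth scalar systems with two actions and densities in $[1/2,3/2]$ on which every $\varepsilon$-optimal controller needs $\exp\exp\Omega(\sqrt{\log m\,\log(1/\varepsilon)})$ memory states. Already for a one-bit observer, the worst-case size is thus superpolynomial, yet subexponential, in $1/\varepsilon$. For entropy maximization, merely approximating the optimal value takes time of this order for fixed even $m$ under the exponential time hypothesis, and is PSPACE-hard when $m$ is part of the input.

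\section{Introduction}

Predictability is regulated for the sake of an observer. An agent that works with people should be easy to anticipate~\cite{ornia}, while a patrolling agent should be hard to anticipate~\cite{savas,chenyin}. The observer rarely has the controller's access to the state. It sees a lane, a room or a sensor reading, and predicts from the history of these observations. The relevant quantity is therefore the entropy of a \emph{discretized} trajectory, at a resolution set by the observer. We call it the \emph{observed entropy}.

Most work on trajectory entropy lets the observer see the whole state of a finite Markov decision process (MDP). Entropy then accumulates like a stage cost. This is used for interval Markov chains and MDPs in~\cite{biondi,chenhan}, under temporal logic constraints in~\cite{savas,chenyin}, and in reinforcement learning in~\cite{ornia}. Partial information on the side of the controller is studied in~\cite{savaspo,molloy}, and entropies of single-time distributions in~\cite{akshay}. Closer to our setting are works with an informed controller and a partially informed observer. For finite MDPs, optimal deception of such an observer is NP-hard~\cite{karabag}, and locally optimal entropy-based opacity is obtained by policy gradients in~\cite{shi}.

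For continuous state spaces, formal guarantees are usually obtained through finite abstractions~\cite{lavaei}. Van Zutphen, Delimpaltadakis and Antunes~\cite{source} brought entropy into this framework. They bound the Kullback--Leibler (KL) divergence to uniform of the discretized trajectory through an interval MDP, and relate it to that of the continuous trajectory. Their finite-horizon bounds converge as the grid is refined, and they list conservatism and the infinite horizon as open directions. On a fixed grid, however, the discretized process is not Markov and the interval bounds need not meet. Memory-dependent abstractions address the loss of the Markov property for uncontrolled systems~\cite{banse}. Limits on abstraction size are derived for deterministic autonomous systems in~\cite{limits}.

The purpose of this paper is to find out whether observed entropy can be controlled to arbitrary accuracy through a finite abstraction, and how large that abstraction must be. One might expect polynomially many states in $1/\varepsilon$ to suffice when the system mixes quickly. A window of $O(\log(1/\varepsilon))$ past observations suffices to evaluate the entropy rate of a function of a positive Markov chain~\cite{birch}, and to control a discounted partially observed MDP with an exponentially stable filter~\cite{kara}. We show that this expectation is false, and identify the correct order.

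We first construct an abstraction for any MDP with finitely many actions, bounded costs and bounded densities (Thm.~\ref{thm:finite}). It needs no smoothness, and the state dimension enters its size only through the density bound. Under a mixing condition it extends to the infinite horizon (Thm.~\ref{thm:infinite}). We then prove an unconditional lower bound on controller memory (Thm.~\ref{thm:memory}). For this class of systems with fixed constants, and an even number $m$ of cells up to a small power of $1/\varepsilon$, the worst-case number $N$ of states satisfies
\[
\log\log N=\Theta\Big(\sqrt{\log m\,\log(1/\varepsilon)}\Big).
\]
This holds both for encouraging and for penalizing predictability. In the latter case, we also give conditional lower bounds on the time needed to approximate the optimal value by any method (Thm.~\ref{thm:hard}).

Several ingredients are borrowed. Treating the observer's belief as a state and decision rules as actions is the common-information approach~\cite{nayyar}, and planning on a packing of beliefs follows~\cite{hsu}. We use the duality between entropy and prediction~\cite{grunwald}, the soft Bellman recursion~\cite{haarnoja}, the information bound for random access codes~\cite{ambainis}, and the interactive proof of Shamir and Shen~\cite{shamir,shen}. The new steps are a recursive covering bound for near-optimal decision rules and their beliefs, and a way to impose linear recursions on a controller through an almost memoryless system.

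Section~\ref{sec:prelim} defines the control problem. Section~\ref{sec:upper} constructs the abstraction, and Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:examples} describes the two families of systems behind them, and Section~\ref{sec:conc} concludes. Longer proofs are collected in the appendix.

\section{Markov decision processes and observed entropy}\label{sec:prelim}

Let $(\X,\nu)$ be a standard Borel probability space, such as a box with its uniform distribution. Densities, integrals and the norms $\|\cdot\|_1$, $\|\cdot\|_2$ of functions are taken with respect to $\nu$. Logarithms are natural, $H$ is Shannon entropy, and $H_2$ is the binary entropy function.

\subsection{Markov decision processes}

An MDP on $\X$ has a finite action set $U$ of size $a$, an initial density $q_0$, measurable transition densities $q^u(x,x')$, and a measurable stage cost $g:\X\times U\to[-1,1]$. A \emph{policy} $\mu$ draws $u_k$ at random, given the exact history $x_{0:k},u_{0:k-1}$. A \emph{controller with $N$ memory states} keeps a variable $z_k\in\{1,\dots,N\}$, with $z_0$ fixed, and draws $(u_k,z_{k+1})$ given $(k,z_k,x_k)$.

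\begin{assumption}\label{as:bound}
There is $L\ge1$ such that $q_0\le L$ and $q^u\le L$ for all $u\in U$.
\end{assumption}

This holds under the regularity assumptions of~\cite{source}. The next condition is used only for the infinite horizon.

\begin{assumption}\label{as:mix}
There is $\alpha>0$ such that $\int\min\{q^u(x,\cdot),q^u(\tilde x,\cdot)\}\ge\alpha$ for all $x,\tilde x\in\X$ and $u\in U$.
\end{assumption}

\subsection{Entropy quantification}

The observer is a measurable partition $(\X_y)_{y\in Y}$, with $Y=\{1,\dots,m\}$ and $m\ge2$. Let $\mathfrak{i}(x)$ be the index of the cell containing $x$, and let $y_k=\mathfrak{i}(x_k)$ be the output. The observer does not see the actions. Let $p^\mu$ be the law of $y_{0:K-1}$ and $p^{\mathrm u}$ the uniform law on $Y^K$, so that
\[
\KL(p^\mu\|p^{\mathrm u})=K\log m-H(y_{0:K-1})=\sum_{k=0}^{K-1}\kappa_k,\qquad \kappa_k:=\log m-H(y_k\mid y_{0:k-1}).
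\]
On a uniform grid, this is the discrete KL divergence to uniform of~\cite{source}. For a weight $\beta\in[-1,1]$, we minimize
\[
\J_K(\mu):=\E\sum_{k=0}^{K-1}g(x_k,u_k)+\beta\KL(p^\mu\|p^{\mathrm u}),
\qquad\text{or}\qquad
\J_\infty(\mu):=\limsup_{K\to\infty}\frac{\J_K(\mu)}K .
\]
Positive $\beta$ penalizes predictability and negative $\beta$ encourages it. The infima over all policies are $V_K$ and $V_\infty$. A policy is $\varepsilon$-optimal if its objective is within $\varepsilon$ of the infimum.

\begin{remark}
Differential entropy does not determine observed entropy. Split $[0,1]$ into two equal cells. Independent states that are uniform on $[0,\frac12]$, or on $[\frac14,\frac34]$, have the same differential entropy. Their observed entropies per step are $0$ and $\log2$.
\end{remark}

We repeatedly use one continuity estimate. Suppose that, for two processes, the laws of $y_{0:K-1}$ and of each $(x_k,u_k)$ are within total variation distance $\delta$. By maximal coupling, Fano's inequality and $H_2(t)\le2\sqrt t$, their objectives differ by at most
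\begin{equation}\label{eq:cont}
\delta K(2+\log m)+2\sqrt\delta .
\end{equation}
For $\varepsilon\le1$ and $\delta=(\varepsilon/(16Km))^2$, this is at most $\varepsilon/4$.

\section{Formal Control of Observed Entropy}\label{sec:upper}

The states of our abstraction are densities, which represent the observer's belief about $x_k$. Its actions are short feedback plans. Both range over infinite-dimensional sets, so the main task is to show that few of them are needed.

\subsection{Abstraction construction}

Fix $K\ge1$ and $\varepsilon\in(0,1]$, and set
\begin{gather*}
R=\frac{2KLam}{\varepsilon},\qquad j=\Bigg\lceil\sqrt{\frac{\log R}{\log m}}\Bigg\rceil,\qquad \gamma=\frac{\varepsilon}{16K},\qquad \bar\rho=\log\frac m\gamma,\\
\tau=\frac{\varepsilon}{8Ka},\qquad \delta=\Big(\frac{\varepsilon}{16Km}\Big)^2,\qquad \eta=\frac{\delta\tau}{2K^2\sqrt L\,m^j}.
\end{gather*}
Write $P_uw(x)=\int q^u(x,\cdot)w$. A bounded function $w$ defines the randomized decision rule
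\[
d^w(u\mid x)\propto\exp\big(-(g(x,u)+P_uw(x))/\tau\big).
\]
For $\rho\in\mathbb R^m$ and bounded functions $(w_y)_{y\in Y}$, the soft Bellman update is
\begin{equation}\label{eq:psi}
\Psi(\rho,(w_y))(x):=\rho_y-\tau\log\sum_{u\in U}\exp\big(-(g(x,u)+P_uw_y(x))/\tau\big),\qquad x\in\X_y .
\end{equation}
The unnormalized belief update under rule $d^w$ and output $y$ is
\[
B_{w,y}F(x'):=\sum_{u\in U}\int_{\X_y}F(x)\,d^w(u\mid x)\,q^u(x,x')\,\mathrm d\nu(x).
\]
A set of functions is \emph{$\eta$-separated} if its pairwise $\|\cdot\|_2$-distances exceed $\eta$. Algorithm~\ref{alg} generates value functions backward and beliefs forward, and keeps only separated sets of each.

\begin{algorithm}[htb]
\caption{Constructing and solving the abstraction}\label{alg}
\begin{enumerate}
\item \emph{Rules.} Set $W_K=\{0\}$. For $k=K-1,\dots,0$, let $W_k$ be a maximal $\eta$-separated subset of
\[
\{\Psi(\rho,(w_y)):\ \rho\in(\eta\mathbb Z\cap[-\bar\rho,\bar\rho])^m,\ w_y\in W_{k+1}\}.
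\]
Let $W=\bigcup_kW_k$.
\item \emph{Actions.} Divide time into blocks of $j$ steps. A \emph{plan} $\pi$ assigns $\pi(h)\in W$ to every nonempty word $h$ of length at most $j$. It applies $d^{\pi(h)}$ when the outputs of the block so far, including the current one, are $h$. For a density $f$ and a plan $\pi$, put $F_\emptyset=f$ and $F_{hy}=B_{\pi(hy),y}F_h$.
\item \emph{States and transitions.} Start with the state $q_0$ and an empty store. Process every state $f$, plan $\pi$ and word $h\in Y^j$ with $\int F_h>0$ as follows, until none is left. Choose a stored $F'$ with $\|F'-F_h\|_2\le\eta$. If there is none, store $F'=F_h$ and add the state $F'/\int F'$. Add a transition from $(f,\pi)$ to $F'/\int F'$, with label $h$ and probability $\int F_h$.
\item \emph{Costs.} The cost of $(f,\pi)$ is the objective $\J_j$ of running $\pi$ from initial density $f$. In the last block, count only the steps before time $K$.
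\item Solve this finite MDP over $\lceil K/j\rceil$ stages by dynamic programming. Return its value $\widehat V$ and a deterministic optimal policy $\widehat\mu$.
\end{enumerate}
\end{algorithm}

A \emph{tree policy} applies $d^w$ at time $k$, where $w\in W$ is a function of $y_{0:k}$. Tree policies correspond to the policies of the abstraction that choose each plan as a function of the earlier labels. In particular, $\widehat\mu$ is a tree policy. To run it on the original system, one stores the abstract state and the outputs of the current block.

\begin{lemma}[Near-Optimal Tree Policy]\label{lem:tree}
Under Assumption~\ref{as:bound}, some tree policy $\mu$ satisfies $\J_K(\mu)\le V_K+\varepsilon/2$.
\end{lemma}

\textit{Proof:} See Appendix~\ref{ap:tree}. \qed

\begin{lemma}[Abstraction Error]\label{lem:error}
For every tree policy $\mu$, its expected cost in the abstraction differs from $\J_K(\mu)$ by at most $\varepsilon/4$.
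\end{lemma}

\textit{Proof:} See Appendix~\ref{ap:error}. \qed

It remains to count. A bounded density shrinks all but $L/\lambda^2$ directions by a factor $\lambda$. A value function is therefore determined, to an accuracy of roughly $\lambda^j$, by about that many coordinates at each node of an output tree of depth $j$. Balancing $\lambda^{-2}$ against the $m^j$ nodes produces a square root.

\begin{lemma}[Abstraction Size]\label{lem:size}
Under Assumption~\ref{as:bound}, Alg.~\ref{alg} terminates. For an absolute constant $C$, the numbers of states, actions and transitions of the abstraction, and the number of memory states of $\widehat\mu$, are at most
\[
\mathsf N(R):=\exp\Big(a^3L\,\exp\big(C\sqrt{\log m\,\log R}\,\big)\Big).
\]
\end{lemma}

\textit{Proof:} See Appendix~\ref{ap:size}. \qed

\begin{theorem}[Finite-Horizon Synthesis]\label{thm:finite}
Under Assumption~\ref{as:bound}, for every $\beta\in[-1,1]$ and $\varepsilon\in(0,1]$, Alg.~\ref{alg} builds an abstraction of size at most $\mathsf N(2KLam/\varepsilon)$, and
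\[
\widehat V-\tfrac34\varepsilon\ \le\ V_K\ \le\ \J_K(\widehat\mu)\ \le\ \widehat V+\tfrac14\varepsilon .
\]
\end{theorem}

\textit{Proof:} The last inequality is Lemma~\ref{lem:error} for $\widehat\mu$. Applying the same lemma to the policy of Lemma~\ref{lem:tree} gives the first. The size is bounded by Lemma~\ref{lem:size}. \qed

For fixed $a,L,m$, the size is $\exp((K/\varepsilon)^{o(1)})$, although there are $m^K$ output histories. With mixing, the horizon disappears from the bound.

\begin{theorem}[Infinite-Horizon Synthesis]\label{thm:infinite}
Under Assumptions~\ref{as:bound} and~\ref{as:mix}, for every $\beta\in[-1,1]$ and $\varepsilon\in(0,1]$, one run of Alg.~\ref{alg} yields a number $\widehat V_\infty$ and a time-invariant controller $\widehat\mu_\infty$ such that
\[
\widehat V_\infty-\tfrac12\varepsilon\ \le\ V_\infty\ \le\ \J_\infty(\widehat\mu_\infty)\ \le\ \widehat V_\infty+\tfrac12\varepsilon .
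\]
The abstraction and the controller have at most $\mathsf N(2Lam/(\alpha\varepsilon))$ states, for a larger absolute constant $C$.
\end{theorem}

\textit{Proof:} See Appendix~\ref{ap:infinite}. \qed

\subsection{Considerations on computation}

Algorithm~\ref{alg} manipulates functions on $\X$. Suppose that $q_0,q^u,g$ are constant on the cells of an $n_0$-cell refinement of the observer's partition. All functions are then vectors of length $n_0$, and the algorithm takes $n_0^2\,\mathsf N(R)$ real operations (including $\exp$ and $\log$), after enlarging $C$.

Now let $\X\subset\mathbb R^{n_x}$ be a box with a grid observer, and let $q_0,q^u,g$ be Lipschitz. Replace them by their averages on a refinement of mesh $\Delta$. For every policy, this changes the trajectory law and the accumulated cost function by $O(K\Delta)$. By~\eqref{eq:cont}, $n_0=(Km/\varepsilon)^{O(n_x)}$ cells keep every objective within $\varepsilon$, with constants that depend on the box and the Lipschitz bounds. In fixed dimension, the operation count thus has the same form as the size bound.

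\section{Formal Limits on Entropy Control}\label{sec:lower}

Fix an integer $r\ge1$ and let $m$ be even. Let $\mathcal C_r(m)$ be the class of systems with $\X=[0,1]$, uniform $\nu$, $U=\{-1,1\}$, $q_0=1$ and $g=0$, observed through $m$ equal intervals, such that $q^u-1$ and all its partial derivatives up to order $r$ are continuous and bounded by $\frac12$ in absolute value. These systems satisfy the regularity assumptions of~\cite{source}, and Assumptions~\ref{as:bound} and~\ref{as:mix} with $L=\frac32$ and $\alpha=\frac12$.

Such a system forgets its past within a few steps. Nevertheless, the controller may have to cancel, or reinforce, the faint trace of its previous action. Doing so leaves a new trace, so the obligation never ends. The next lemma makes this precise.

Let $j\ge1$ be any integer, put $n=m^j$, and identify $Y^j$ with $\{1,\dots,n\}$. A \emph{signal} is a sequence of vectors $c_k=(c_k(-1),c_k(0),\dots,c_k(n))$ with entries in $[-1,1]$, where $c_k$ is a function of $y_{0:k}$, and
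\[
c_k(-1)=1,\qquad c_k(0)=(-1)^{y_k}.
\]

\begin{lemma}[Embedding Linear Checks]\label{lem:embed}
There is a constant $C_r$ with the following property. Let $A,A'\in[-1,1]^{n\times(n+2)}$ and $b=n^{-C_r(j+2)}$. Then there is a system in $\mathcal C_r(m)$ in which every policy determines a signal, every signal arises from a policy, and
\begin{equation}\label{eq:embed}
\Big|\frac{2n}{b^2}\,\kappa_{k+j+1}-\E\|s_k\|_2^2\Big|\le n^{-10},\qquad s_k:=Ac_k+A'c_{k-1},\quad k\ge1 .
\end{equation}
For a controller with memory $z_k$, there are functions $\bar u_{k,l}$ with values in $[-1,1]$ such that
\begin{equation}\label{eq:signal}
c_k(l)=\E[\bar u_{k,l}(z_k,y)\mid y_{0:k-1}]\Big|_{y=y_k},\qquad 1\le l\le n .
\end{equation}
\end{lemma}

\textit{Proof:} See Appendix~\ref{ap:embed}. \qed

\begin{theorem}[Memory Lower Bound]\label{thm:memory}
For every $r$ there is $\lambda_r>0$ with the following property. Let $m$ be even, $m\le\varepsilon^{-\lambda_r}$, and $\beta\in\{-1,1\}$. Then there is a system in $\mathcal C_r(m)$ on which every controller that is $\varepsilon$-optimal for $\J_\infty$ has at least
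\[
\exp\Big(\tfrac16\exp\big(\lambda_r\sqrt{\log m\,\log(1/\varepsilon)}\,\big)\Big)
\]
memory states. For $\beta=1$ and each $m$, a single system works for all such $\varepsilon$.
\end{theorem}

\textit{Proof:} See Appendix~\ref{ap:memory}. \qed

The controller here may randomize, use a clock, and read the current state exactly. The bound therefore applies to any abstraction whose refined controller keeps only an abstract state in memory. Theorems~\ref{thm:infinite} and~\ref{thm:memory} together give the following.

\begin{corollary}[Order of the Worst-Case Size]
Fix $a\ge2$, $L\ge\frac32$, $0<\alpha\le\frac12$ and $\beta\in\{-1,1\}$. Let $N(m,\varepsilon)$ be the least $N$ such that every system satisfying Assumptions~\ref{as:bound} and~\ref{as:mix}, with any $m$-cell observer, has a controller with $N$ memory states that is $\varepsilon$-optimal for $\J_\infty$. As $\varepsilon\to0$, uniformly over even $m\le\varepsilon^{-\lambda_1}$,
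\[
\log\log N(m,\varepsilon)=\Theta\Big(\sqrt{\log m\,\log(1/\varepsilon)}\Big).
\]
\end{corollary}

A controller with many states may still have a short description, so one could hope that another method avoids this cost. The last result addresses that possibility. The exponential time hypothesis (ETH)~\cite{eth} implies that 3-SAT cannot be solved in time subexponential in the number of variables.

\begin{theorem}[Computational Lower Bound]\label{thm:hard}
Fix $r$ and $\beta=1$. Consider approximating $V_\infty$ within $\varepsilon$ for systems in $\mathcal C_r(m)$ with explicitly given piecewise polynomial densities.
\begin{enumerate}
\item[(i)] With $m$ and $1/\varepsilon$ given in unary, the problem is PSPACE-hard.
\item[(ii)] For each fixed even $m$, under ETH, no algorithm solves it in time $\exp\exp o(\sqrt{\log(1/\varepsilon)})$ times a polynomial in the input length.
\end{enumerate}
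\end{theorem}

\textit{Proof:} See Appendix~\ref{ap:hard}. \qed

\section{Examples}\label{sec:examples}

Both lower bounds come from a choice of checks in Lemma~\ref{lem:embed}.

\subsection{A Shift Register}\label{sec:register}

Take the checks
\begin{equation}\label{eq:shift}
s_k(i)=c_k(i)-c_{k-1}(i-1),\qquad 1\le i\le n .
\end{equation}
To be unpredictable, the controller must make them vanish, which forces $c_k(i)=(-1)^{y_{k-i}}$. To be predictable, it must make them as large as possible, which forces $c_k(i)=(-1)^{i+y_{k-i}}$. Either way it must remember $n$ output parities. This requirement shows in the objective at an accuracy with $\log(1/\varepsilon)$ of order $(\log n)^2/\log m$.

\subsection{A Game Against Coins}\label{sec:game}

A \emph{coin game} is played on a directed graph with layers $0,\dots,T$, a single source in layer $0$, and edges from each layer to the next. Let $\sigma_0,\dots,\sigma_{T-1}$ be independent fair signs. An edge leaving layer $t$ may carry one condition $\sigma_{t'}=\pm1$, with $t'\le t$. The player sees $\sigma_{0:t}$ before leaving layer $t$, and wins by reaching layer $T$ without violating a condition.

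Use $T$ signal coordinates for the register~\eqref{eq:shift}. Use two more per edge $e$, rescaled to $f_k(e),f'_k(e)\in[0,1]$. Add the residuals of the following equations as checks:
\begin{align}
\textstyle\sum_{e\text{ out of the source}}f_k(e)&=1,\label{eq:source}\\
\textstyle\sum_{e\text{ out of }v}f_k(e)&=\textstyle\sum_{e\text{ into }v}f_{k-1}(e)&&\text{for $v$ in layers }1,\dots,T-1,\label{eq:flow}\\
f_k(e)+f'_k(e)&=\tfrac12\big(1\pm c_k(t-t')\big)&&\text{if $e$ leaves layer $t$ and requires }\sigma_{t'}=\pm1.\label{eq:guard}
\end{align}
To keep these checks at zero, the controller must start a new play at every time step, with the output parities as coins, and win all of them.

\section{Conclusions and Discussion}\label{sec:conc}

With finitely many actions and bounded densities, the entropy seen by a fixed observer can be regulated to any accuracy through a finite abstraction. With mixing, this extends to the infinite horizon. In the stated range of $m$, the double logarithm of the worst-case size is determined up to a constant factor. No fixed order of smoothness reduces this order, even for scalar systems that mix rapidly.

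These are worst-case results. The size bound is exponential in $L$, which is large for weak noise and often grows with the dimension. The hard systems are designed for the purpose, and we have not optimized $C$ or $\lambda_r$. It remains open which natural classes, such as linear systems with Gaussian noise, admit abstractions of polynomial size.

\begin{thebibliography}{99}\small
\bibitem{source} M. J. T. C. van Zutphen, G. Delimpaltadakis, D. Antunes, ``Formal entropy-regularized control of stochastic systems,'' arXiv:2603.05021, 2026.
\bibitem{ornia} D. Jarne Ornia, G. Delimpaltadakis, J. Kober, J. Alonso-Mora, ``Predictable reinforcement learning dynamics through entropy rate minimization,'' arXiv:2311.18703.
\bibitem{savas} Y. Savas, M. Ornik, M. Cubuktepe, M. O. Karabag, U. Topcu, ``Entropy maximization for Markov decision processes under temporal logic constraints,'' \emph{IEEE Trans. Autom. Control}, 2020.
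\bibitem{chenyin} Y. Chen, S. Li, X. Yin, ``Entropy rate maximization of Markov decision processes under linear temporal logic tasks,'' arXiv:2211.12805.
\bibitem{biondi} F. Biondi, A. Legay, B. F. Nielsen, A. Wasowski, ``Maximizing entropy over Markov processes,'' \emph{J. Log. Algebr. Methods Program.}, 2014.
\bibitem{chenhan} T. Chen, T. Han, ``On the complexity of computing maximum entropy for Markovian models,'' \emph{FSTTCS}, 2014.
\bibitem{savaspo} Y. Savas, M. Hibbard, B. Wu, T. Tanaka, U. Topcu, ``Entropy maximization for partially observable Markov decision processes,'' arXiv:2105.07490.
\bibitem{molloy} T. L. Molloy, G. N. Nair, ``Entropy-regularized partially observed Markov decision processes,'' arXiv:2112.12255.
\bibitem{akshay} S. Akshay, R. Goyal, A. Neeraje, P. Srivastava, ``Entropy objectives in Markov decision processes,'' arXiv:2606.21726.
\bibitem{karabag} M. O. Karabag, M. Ornik, U. Topcu, ``Exploiting partial observability for optimal deception,'' \emph{IEEE Trans. Autom. Control}, pp.~4443--4450, 2023.
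\bibitem{shi} C. Shi, Y. Bu, J. Fu, ``Information-theoretic opacity-enforcement in Markov decision processes,'' arXiv:2405.00157.
\bibitem{lavaei} A. Lavaei, S. Soudjani, A. Abate, M. Zamani, ``Automated verification and synthesis of stochastic hybrid systems: A survey,'' \emph{Automatica}, 2022.
\bibitem{banse} A. Banse, G. Delimpaltadakis, L. Laurenti, M. Mazo Jr., R. M. Jungers, ``Memory-dependent abstractions of stochastic systems through the lens of transfer operators,'' \emph{HSCC}, 2025.
\bibitem{limits} G. Delimpaltadakis, G. Gleizer, ``An information theory of finite abstractions and their fundamental scalability limits,'' arXiv:2512.03977.
\bibitem{birch} J. J. Birch, ``Approximations for the entropy for functions of Markov chains,'' \emph{Ann. Math. Statist.}, 1962.
\bibitem{kara} A. D. Kara, S. Y\"uksel, ``Near optimality of finite memory feedback policies in partially observed Markov decision processes,'' \emph{J. Mach. Learn. Res.}, 2022.
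\bibitem{nayyar} A. Nayyar, A. Mahajan, D. Teneketzis, ``Decentralized stochastic control with partial history sharing: A common information approach,'' \emph{IEEE Trans. Autom. Control}, 2013.
\bibitem{hsu} D. Hsu, W. S. Lee, N. Rong, ``What makes some POMDP problems easy to approximate?'' \emph{NIPS}, 2007.
\bibitem{grunwald} P. D. Gr\"unwald, A. P. Dawid, ``Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory,'' \emph{Ann. Statist.}, 2004.
\bibitem{haarnoja} T. Haarnoja, H. Tang, P. Abbeel, S. Levine, ``Reinforcement learning with deep energy-based policies,'' \emph{ICML}, 2017.
\bibitem{ambainis} A. Ambainis, A. Nayak, A. Ta-Shma, U. Vazirani, ``Dense quantum coding and quantum finite automata,'' \emph{J. ACM}, 2002.
\bibitem{shamir} A. Shamir, ``IP = PSPACE,'' \emph{J. ACM}, 1992.
\bibitem{shen} A. Shen, ``IP = PSPACE: Simplified proof,'' \emph{J. ACM}, 1992.
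\bibitem{eth} R. Impagliazzo, R. Paturi, ``On the complexity of $k$-SAT,'' \emph{J. Comput. Syst. Sci.}, 2001.
\end{thebibliography}

\appendix
\part*{Appendix}

\section{Near-optimal tree policy (Lemma~\ref{lem:tree})}\label{ap:tree}

A \emph{predictor} $Q$ assigns to each word $h$ of length less than $K$ a distribution $Q_h$ on $Y$, with $Q_h(y)\ge\gamma/m$. Predictors form a compact convex set. Put $\rho_{h,y}=\beta\log(mQ_h(y))\in[-\bar\rho,\bar\rho]$ and
\[
G(\mu,Q):=\E^\mu\sum_{k=0}^{K-1}\big(g(x_k,u_k)+\rho_{y_{0:k-1},y_k}\big).
\]
By Gibbs' inequality, $\E^\mu\sum_k\log(mQ_{y_{0:k-1}}(y_k))\le\KL(p^\mu\|p^{\mathrm u})$. The choice $Q_h=(1-\gamma)p^\mu(\cdot\mid h)+\gamma/m$ loses at most $-K\log(1-\gamma)\le\varepsilon/8$. Hence, for every $\mu$,
\begin{align}
\J_K(\mu)-\varepsilon/8&\le\max_QG(\mu,Q)\le\J_K(\mu)&&\text{if }\beta>0,\label{eq:pos}\\
\J_K(\mu)&\le\min_QG(\mu,Q)\le\J_K(\mu)+\varepsilon/8&&\text{if }\beta\le0.\label{eq:neg}
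\end{align}

Given $Q$, set $w_h=0$ for $|h|=K$, and $w_h=\Psi(\rho_h,(w_{hy})_y)$ for shorter words. Let $\Gamma(Q)=\int q_0w_\emptyset$, and let $\mu^Q$ apply $d^{w_h}$ when $y_{0:k}=h$. The soft minimum in~\eqref{eq:psi} is at most the least of the scores $g+P_uw_y$. The mean score under $d^{w_y}$ exceeds the soft minimum by $\tau H(d^{w_y}(\cdot\mid x))\le\tau\log a$. Since $K\tau\log a\le\varepsilon/8$, backward induction gives
\begin{equation}\label{eq:soft}
G(\mu^Q,Q)-\varepsilon/8\le\Gamma(Q)\le G(\mu,Q)\qquad\text{for all }\mu,Q .
\end{equation}

If $\beta\le0$, let $Q$ minimize the continuous function $\Gamma$. By~\eqref{eq:neg} and~\eqref{eq:soft}, for every $\mu$,
\[
\J_K(\mu^Q)\le G(\mu^Q,Q)\le\Gamma(Q)+\varepsilon/8\le\min_{Q'}G(\mu,Q')+\varepsilon/8\le\J_K(\mu)+\varepsilon/4 .
\]

If $\beta>0$, let $Q$ maximize $\Gamma$. The derivative of the soft minimum in the score of $u$ is $d^{w_y}(u\mid x)$. By the chain rule and dominated convergence, $\Gamma$ is continuously differentiable in $\rho$, and $\partial\Gamma/\partial\rho_{h,y}$ is the probability under $\mu^Q$ that the outputs begin with $hy$. Thus $\Gamma$ and $G(\mu^Q,\cdot)$ have the same gradient at $Q$. The second function is concave, so the first-order condition at $Q$ shows that $Q$ maximizes it too. By~\eqref{eq:pos} and~\eqref{eq:soft}, for every $\mu$,
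\[
\J_K(\mu^Q)\le G(\mu^Q,Q)+\varepsilon/8\le G(\mu,Q)+\varepsilon/4\le\J_K(\mu)+\varepsilon/4 .
\]
In both cases $\J_K(\mu^Q)\le V_K+\varepsilon/4$.

Next, we find $\widehat w_h\in W_{|h|}$ with
\[
\sup_{x,u}|P_u(w_h-\widehat w_h)(x)|\le2(K-|h|)\sqrt L\,\eta .
\]
Take $\widehat w_h=0$ for $|h|=K$. Given $(\widehat w_{hy})_y$, round $\rho_h$ toward zero to $\rho'\in(\eta\mathbb Z)^m$, and put $w'=\Psi(\rho',(\widehat w_{hy}))$. The soft minimum is $1$-Lipschitz in the maximum norm, so $\sup|w_h-w'|\le\eta+2(K-|h|-1)\sqrt L\eta$. By maximality of $W_{|h|}$, it contains a function $\widehat w_h$ with $\|w'-\widehat w_h\|_2\le\eta$. As $\|q^u(x,\cdot)\|_2\le\sqrt L$, we have $|P_u(w'-\widehat w_h)|\le\sqrt L\eta$ everywhere. This completes the induction.

It follows that $d^{\widehat w_h}\ge e^{-4K\sqrt L\eta/\tau}d^{w_h}$ pointwise, so the two rules are within total variation distance $4K\sqrt L\eta/\tau$ at every state. The trajectory laws of $\mu^Q$ and of the tree policy $(\widehat w_h)$ are then within $4K^2\sqrt L\eta/\tau\le\delta$. By~\eqref{eq:cont}, their objectives differ by at most $\varepsilon/4$. \qed

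\section{Abstraction error (Lemma~\ref{lem:error})}\label{ap:error}

Consider an auxiliary process that runs the tree policy, but redraws $x_k$ from the current abstract state at each block boundary. By the chain rule for entropy, its objective is the expected cost in the abstraction.

Between boundaries, the pair $(y_{0:k-1},x_k)$ evolves by the same Markov kernel in the true and auxiliary processes. The distance between its two laws therefore does not increase. At a boundary, each $F_h$ is replaced by $(\int F_h)F'/\int F'$, and
\[
\Big\|F_h-\frac{\int F_h}{\int F'}F'\Big\|_1\le\|F_h-F'\|_1+\Big|\int F'-\int F_h\Big|\le2\eta .
\]
Summing over $h\in Y^j$ and averaging over earlier outputs, one redraw moves the auxiliary law by at most $2m^j\eta$. The total is at most $2Km^j\eta\le\delta$. The same bound holds for the laws of $y_{0:K-1}$ and $(x_k,u_k)$, so~\eqref{eq:cont} applies. \qed

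\section{Abstraction size (Lemma~\ref{lem:size})}\label{ap:size}

Put $\ell=\sqrt{\log m\,\log R}$ and
\[
D=\max\{\sqrt L,K(\bar\rho+2)\},\qquad \lambda=\Big(\frac{\eta}{2D}\Big)^{1/j},\qquad t_i=D\lambda^i,\qquad \varsigma=\frac{\lambda}{3ma}.
\]
Since $2\le m\le R$, we have $m^j\le e^{2\ell}\le R^2$ and $\log R=e^{O(\ell)}$. Thus $D/\eta=R^{O(1)}$ and $1/\lambda=e^{O(\log R/j)}=e^{O(\ell)}$. All implied constants in this appendix are absolute, and balls are closed balls for $\|\cdot\|_2$.

\subsection{One transition}

Let $P$ be $P_u$ or its adjoint. Its squared Hilbert--Schmidt norm is $\iint(q^u)^2\le L$. Truncating its singular value decomposition gives $P=P'+P''$, where $P'$ has rank at most $\lceil L/\varsigma^2\rceil$, $\|P'\|\le\sqrt L$ and $\|P''\|\le\varsigma$. For $0\le i<j$, the volume bound shows that $\{P'f:\|f\|_2\le D\}$ has a $\varsigma t_i$-net $\mathcal N$ with
\[
\log|\mathcal N|\le\lceil L/\varsigma^2\rceil\log\frac{3\sqrt LD}{\varsigma t_i}\le a^2Le^{O(\ell)} .
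\]
Consequently,
\begin{equation}\label{eq:onestep}
\|f\|_2\le D,\quad\|f-f^\circ\|_2\le t_i\quad\Longrightarrow\quad\operatorname{dist}(Pf,\,P''f^\circ+\mathcal N)\le2\varsigma t_i .
\end{equation}

\subsection{Counting rules}

Each update adds at most $\bar\rho+1+\tau\log a$ to the supremum norm, so $W$ lies in the ball of radius $D$ around zero. Let $M_i$ be the least number of balls of radius $t_i$ that cover $W$. Then $M_0=1$.

Every nonzero $w\in W$ is $\Psi(\rho,(w_y))$ for some $w_y\in W$. For each $y$, choose a center $w_y^\circ$ within $t_i$ of $w_y$. For each $(u,y)$, replace $P_uw_y$ in~\eqref{eq:psi} by the approximation from~\eqref{eq:onestep}. Round $\rho$ to a grid of mesh $\lambda t_i/3$. By the Lipschitz property of the soft minimum, the resulting function is within
\[
\lambda t_i/3+ma\cdot2\varsigma t_i=t_{i+1}
\]
of $w$. It is specified by $m$ centers, $ma$ net points and $m$ grid values. Therefore
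\[
\log M_{i+1}\le m\log M_i+a^3Le^{O(\ell)},\qquad\text{so}\qquad\log M_j\le m^ja^3Le^{O(\ell)}=a^3Le^{O(\ell)} .
\]
A ball of radius $t_j=\eta/2$ contains at most one element of each $W_k$. Hence $|W|\le(K+1)M_j$, and there are at most $|W|^{2m^j}\le\exp(a^3Le^{O(\ell)})$ plans.

\subsection{Counting states}

Let $\mathcal G_0=\{F:0\le F\le L,\ \int F\le1\}$ and $\mathcal G_{i+1}=\{B_{w,y}F:w\in W,\ y\in Y,\ F\in\mathcal G_i\}$. For $F\ge0$,
\[
B_{w,y}F\le L\int_{\X_y}F=L\int B_{w,y}F .
\]
Hence $\mathcal G_i\subset\mathcal G_0$, every abstract state lies in $\mathcal G_0$, and every stored function lies in $\mathcal G_j$.

Let $M'_i$ be the covering number of $\mathcal G_i$ at radius $t_i$, so that $M'_0=1$. We have $B_{w,y}F=\sum_uP_u^*(d^w(u\mid\cdot)\mathbf 1_{\X_y}F)$, and multiplication by $d^w(u\mid\cdot)\mathbf 1_{\X_y}$ does not increase norms. Applying~\eqref{eq:onestep} to each summand gives an error of at most $2a\varsigma t_i\le t_{i+1}$. Therefore
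\[
\log M'_{i+1}\le\log M'_i+\log(m|W|)+a^3Le^{O(\ell)},\qquad\text{so}\qquad\log M'_j\le a^3Le^{O(\ell)} .
\]
The store is $\eta$-separated, so there are at most $M'_j+1$ states. Each state and plan has at most $m^j$ transitions, and $\widehat\mu$ needs at most $2m^j(M'_j+1)$ memory states. \qed

\section{Infinite-horizon synthesis (Thm.~\ref{thm:infinite})}\label{ap:infinite}

Write $V_K(f)$ for the optimal value from initial density $f$. We first show that
\begin{equation}\label{eq:span}
|V_K(f)-V_K(\tilde f)|\le S:=\frac{2+2\log(m+1)}\alpha\qquad\text{for all }f,\tilde f,K .
\end{equation}
Starting from $f$, a policy can simulate a copy $\tilde x_k$ started from $\tilde f$, and apply to both systems the actions of any given policy for the copy. After seeing $x_{k+1}$, it samples $\tilde x_{k+1}$ according to the maximal coupling of the two transitions. By Assumption~\ref{as:mix}, the trajectories merge at a time with mean at most $1/\alpha$, and then stay together. Their expected costs differ by at most $2/\alpha$.

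Each output sequence is determined by the other together with its own prefix before merging. Writing that prefix with an end marker is a prefix code over $m+1$ symbols, of mean length at most $2/\alpha$. The two entropies thus differ by at most $2\log(m+1)/\alpha$. This proves~\eqref{eq:span}.

Let $T=\lceil(2/\alpha)\log(16Km)\rceil$, fix an action $u^\circ$, and let $f^\circ\le L$ be the density reached from $q_0$ after $T$ steps of $u^\circ$. From any initial law, these steps lead to within total variation distance $(1-\alpha)^T\le(16Km)^{-2}$ of $f^\circ$. Run Alg.~\ref{alg} from $f^\circ$, with horizon $K$ and accuracy $1$, and set $\widehat V_\infty=\widehat V/K$.

For the lower bound, take any policy and cut time into intervals of length $K$. Conditionally on the earlier outputs, an interval is generated by some policy from some initial density, since the hidden past acts as private randomization. The chain rule, \eqref{eq:span} and Thm.~\ref{thm:finite} give
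\[
V_\infty\ge\widehat V_\infty-(1+S)/K .
\]

For the upper bound, let $\widehat\mu_\infty$ alternate $T$ steps of $u^\circ$ with $K$ steps of a freshly started $\widehat\mu$. It is time-invariant once a counter is added to its memory. Condition on the outputs of earlier periods. By~\eqref{eq:cont}, the last $K$ steps of a period, taken alone, have objective at most $\widehat V+\frac12$. Including the first $T$ steps changes this by at most $T(1+\log m)$. Since $|\widehat V|\le K(1+\log m)$,
\[
\J_\infty(\widehat\mu_\infty)\le\frac{\widehat V+\frac12+T(1+\log m)}{K+T}\le\widehat V_\infty+\frac{1+2T(1+\log m)}K .
\]
Some $K=(m/(\alpha\varepsilon))^{O(1)}$ makes both errors at most $\varepsilon/2$. Lemma~\ref{lem:size} then gives the size. \qed

\section{Embedding linear checks (Lemma~\ref{lem:embed})}\label{ap:embed}

\subsection{The system}

Divide each cell into $5n$ equal slots. By rescaling fixed piecewise polynomial bumps of class $C^r$, choose the following functions, with all bumps supported inside distinct slots.
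\begin{itemize}
\item For $l\in\{*,-1,0,\dots,n\}$, the function $\chi_l\ge0$ has one bump in every cell, with $m\int_{\X_y}\chi_l=1$.
\item For $i\in Y^j$, the function $\phi_i$ has one bump in every cell, with $\int_{\X_y}\phi_i=0$ and $m\int_{\X_y}\phi_i^2=1$.
\item For each nonempty word $h$ with $|h|\le j$, the function $\psi_h$ has a single bump, in the cell of its first letter $h_1$, with $\int\psi_h=0$ and $m\int\psi_h^2=1$.
\end{itemize}
This uses at most $3n+3\le5n$ slots per cell. Put $\psi_\emptyset(x)=(-1)^{\mathfrak i(x)}\chi_*(x)$, which has mean zero because $m$ is even. Define the vector $\xi(x,u)$ by
\[
\xi_{-1}=\chi_{-1}(x),\qquad \xi_0=(-1)^{\mathfrak i(x)}\chi_0(x),\qquad \xi_l=u\chi_l(x)\quad(1\le l\le n).
\]
With $\theta=n^{-C_r}$, so that $b=\theta^{j+2}$, let
\begin{equation}\label{eq:kernel}
\begin{split}
q^u(x,x')=1+\theta\Big[&\sum_{i\in Y^j}(A'\xi(x,u))_i\,\phi_i(x')+\sum_{i\in Y^j}\big(\theta(A\xi(x,u))_i+\phi_i(x)\big)\psi_i(x')\\
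&+\sum_{0\le|h|<j}\ \sum_{y\in Y}\psi_{yh}(x)\psi_h(x')\Big].
\end{split}
\end{equation}
The bracket has mean zero in $x'$. Slots have width at least $1/(5n^2)$, so the bracket and its derivatives up to order $r$ are bounded by $n^{O(r)}$. For a large integer $C_r$, the system thus belongs to $\mathcal C_r(m)$. Its description has $n^{O(1)}$ pieces. For rational $A,A'$, its coefficients are rational up to one normalizing square root.

\subsection{The output law}

Fix a policy. For a function $f(x,u)$ and an output word $y_{0:k}$, define
\[
\langle f\rangle_k:=m^{k+1}\,\E\big[f(x_k,u_k)\,\mathbf 1\{\text{the outputs are }y_{0:k}\}\big],\qquad \Lambda_k:=\langle1\rangle_k .
\]
Set $\Lambda_{-1}=\Lambda_{-2}=1$ and $c_{-1}=\langle\xi\rangle_{-1}=0$.

Let $z_k$ be the controller's memory or, for a general policy, the whole history before $x_k$. Let $\bar u_k(z,x)$ be the mean action, put $\bar u_{k,l}(z,y)=m\int_{\X_y}\chi_l\,\bar u_k(z,\cdot)$, and define the signal by~\eqref{eq:signal}. For $l\ne*$, the density of $x_k$ on the support of $\chi_l$ equals $1$, whatever the past. Hence
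\[
\langle\xi\rangle_k=\Lambda_{k-1}c_k .
\]
Conversely, any signal is obtained by choosing $u_k$ with mean $c_k(l)$ whenever $x_k$ lies in the support of $\chi_l$, for $1\le l\le n$.

All $\phi_i$, and all $\psi_h$ with $h\ne\emptyset$, have zero bracket at time $0$. Integrating~\eqref{eq:kernel} over $\X_{y_{k+1}}$ against each of them, and against $1$, gives
\begin{align*}
\langle\phi_i\rangle_{k+1}&=\theta\,(A'\langle\xi\rangle_k)_i,\\
\langle\psi_i\rangle_{k+1}&=\theta^2\,\mathbf 1\{i_1=y_{k+1}\}\,(A\langle\xi\rangle_k+A'\langle\xi\rangle_{k-1})_i&&(|i|=j),\\
\langle\psi_h\rangle_{k+1}&=\theta\,\mathbf 1\{h_1=y_{k+1}\}\,\langle\psi_{y_kh}\rangle_k&&(0<|h|<j),\\
\Lambda_{k+1}&=\Lambda_k+\theta\,(-1)^{y_{k+1}}\langle\psi_{y_k}\rangle_k .
\end{align*}
The conditional probability of $y_k=y$ given $y_{0:k-1}$ is therefore $(1+(-1)^y\zeta_k)/m$, for a bias $\zeta_k$ that depends on $y_{0:k-1}$. Iterating the recursions shows that $\zeta_k=0$ for $k\le j$, and that for $k\ge0$,
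\begin{equation}\label{eq:bias}
\zeta_{k+j+1}=b\,\frac{(\Lambda_{k-1}Ac_k+\Lambda_{k-2}A'c_{k-1})_I}{\Lambda_{k+j}},\qquad I=y_{k+1:k+j}.
\end{equation}

\subsection{The entropy}

Since $q^u\in[\frac12,\frac32]$, the ratio of consecutive $\Lambda$'s lies in $[\frac12,\frac32]$. Thus~\eqref{eq:bias} gives
\begin{equation}\label{eq:small}
|\zeta_k|\le b\cdot2(n+2)\cdot2^{j+2}\le16n^2b .
\end{equation}
Using this bound in turn, both ratios of $\Lambda$'s in~\eqref{eq:bias} are $1+O(n^3b)$. Likewise, given $y_{0:k}$, each value of $I$ has probability $(1+O(n^3b))/n$. As $|s_k(i)|\le4n$, we get $\zeta_{k+j+1}=b\,(s_k(I)+O(n^4b))$. Finally,
\begin{equation}\label{eq:kappa}
\kappa_k=\tfrac12\E\big[(1+\zeta_k)\log(1+\zeta_k)+(1-\zeta_k)\log(1-\zeta_k)\big]=\E\sum_{i\ge1}\frac{\zeta_k^{2i}}{2i(2i-1)} .
\end{equation}
Hence $(2n/b^2)\kappa_{k+j+1}=\E\|s_k\|_2^2+O(n^6b)$. This is~\eqref{eq:embed} when $C_r$ is large. \qed

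\section{Memory lower bound (Thm.~\ref{thm:memory})}\label{ap:memory}

Write $\operatorname{avg}$ for the upper limit of time averages. Let
\[
\varepsilon_0=b^2n^{-11}/2,\qquad\text{so that}\qquad(2n/b^2)\,\varepsilon_0=n^{-10}\quad\text{and}\quad\log(1/\varepsilon_0)\le C'j^2\log m,
\]
where $C'$ depends only on $r$.

\subsection{Both signs}

Use the checks~\eqref{eq:shift}, and put $t_k(i)=c_k(i)-\beta c_{k-1}(i-1)$. If $\beta=1$, then $s_k=t_k$. If $\beta=-1$, then $s_k(i)^2+t_k(i)^2\le4$. In both cases,
\[
\beta\|s_k\|_2^2\ge\|t_k\|_2^2-2n(1-\beta).
\]
The signal $c_k(i)=\beta^i(-1)^{y_{k-i}}$, taken to be zero when $k<i$, attains equality with $t_k=0$ for $k>n$. Let $\varepsilon\le\varepsilon_0$. Applying~\eqref{eq:embed} to this signal and to an $\varepsilon$-optimal controller shows that the controller has
\begin{equation}\label{eq:track}
\operatorname{avg}\E\|t_k\|_2^2\le3n^{-10}.
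\end{equation}

Hence some $k>n$ satisfies $\sum_{l=0}^{n-1}\E\|t_{k-l}\|_2^2\le4n^{-9}$. Put $\sigma_i=\beta^i(-1)^{y_{k-i}}$ for $1\le i\le n$. Telescoping gives $c_k(i)-\sigma_i=\sum_{l=0}^{i-1}\beta^lt_{k-l}(i-l)$. By the Cauchy--Schwarz inequality, $\E|c_k(i)-\sigma_i|\le2n^{-4}\le\frac18$.

Each value of $y_k$ has conditional probability at least $1/(2m)$. Replacing $y_k$ by an independent uniform letter therefore raises this bound to at most $\frac14$. Since $\sigma_i$ is a function of $y_{0:k-1}$, identity~\eqref{eq:signal} gives
\[
\E\Big[\sigma_i\cdot\frac1m\sum_{y}\bar u_{k,i}(z_k,y)\Big]\ge\frac34 .
\]
So $\sigma_i$ can be guessed from $z_k$ with error probability at most $\frac18$, and $H(\sigma_i\mid z_k)\le H_2(\frac18)$ by Fano's inequality. Given the earlier outputs, each parity takes either value with probability at least $\frac14$. If the controller has $N$ memory states, then
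\[
\log N\ge H(\sigma_{1:n})-\sum_iH(\sigma_i\mid z_k)\ge n\big(H_2(\tfrac14)-H_2(\tfrac18)\big)>n/6 .
\]

Choose $j=\lfloor\sqrt{\log(1/\varepsilon)/(C'\log m)}\rfloor$, which is at least $1$ when $m\le\varepsilon^{-1/C'}$. Then $\varepsilon\le\varepsilon_0$ and $\log n=j\log m\ge\frac12\sqrt{\log m\,\log(1/\varepsilon)/C'}$, as required.

\subsection{A single system}

Let $\beta=1$. For every $J\ge1$, take the construction~\eqref{eq:kernel} with depth $j=2J+1$ and $n=m^j$. Use a register of length $m^J$. Place its $i$-th check, for $i\in Y^J$, in the row whose word is $i$, followed by the letter $1$ and $J$ copies of the letter $2$. Set all other rows to zero.

Put the slots of construction $J$ in a separate fraction $2^{-J}$ of each cell, and add all the perturbations of the uniform density. Slot widths remain $n^{-O(1)}$. For large $C_r$, the sum thus converges in $C^r$ to a system in $\mathcal C_r(m)$.

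The supports are disjoint, so the recursions for $\phi_i$ and $\psi_h$ are unchanged, and each bias is the sum of the contributions~\eqref{eq:bias}. No marker $12\cdots2$ is a suffix of another, so at most one contribution is nonzero. Running all registers exactly makes every bias zero, by induction on time. Hence $V_\infty=0$, and by~\eqref{eq:kappa} an $\varepsilon$-optimal controller has $\operatorname{avg}\E\zeta_k^2\le2\varepsilon$.

Fix $J$. When $y_{k+1:k+j}$ is the word of check $i$, identity~\eqref{eq:bias} reads
\[
\zeta_{k+j+1}=b\,\frac{\Lambda_{k-2}}{\Lambda_{k+j}}\Big(t_k(i)+(-1)^{y_{k-1}}\zeta_{k-1}c_k(i)\Big).
\]
Given $y_{0:k}$, this event has probability at least $(2m)^{-j}\ge n^{-2}$. The ratio of $\Lambda$'s is at least $1/(4n)$. Therefore
\[
\E\,t_k(i)^2\le32n^4b^{-2}\,\E\zeta_{k+j+1}^2+2\,\E\zeta_{k-1}^2,\qquad\text{so}\qquad\operatorname{avg}\E\|t_k\|_2^2\le68n^5b^{-2}\varepsilon .
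\]
This implies~\eqref{eq:track}, with $m^J$ in place of $n$, once $\log(1/\varepsilon)\ge C''J^2\log m$ for a constant $C''$ that depends only on $r$. The argument following~\eqref{eq:track} gives $\log N\ge m^J/6$. Take the largest admissible $J$. \qed

\section{Computational lower bound (Thm.~\ref{thm:hard})}\label{ap:hard}

\subsection{From formulas to coin games}

Truth of quantified Boolean formulas in conjunctive normal form is PSPACE-complete. We may assume that each variable occurs at most three times. To arrange this, replace its occurrences by new innermost existential variables, tied to it by a cycle of implications.

We use the following properties of Shen's protocol~\cite{shen} on such a formula, over a finite field $\mathbb F$. It has polynomially many rounds, say $M$, in a fixed order. In each round, the prover sends a univariate polynomial of degree at most three. The verifier tests it against the current claimed value and at most one earlier challenge. It then draws a fresh public challenge uniformly from $\mathbb F$, and the value of the polynomial there becomes the new claim. At the end, it compares the claim with the arithmetized formula $\prod_{\text{clauses}}(1-\prod_{\text{literals}}(1-\text{literal}))$, evaluated at earlier challenges. For a true formula, some prover is always accepted. For a false one, every prover is accepted with probability at most $3M/|\mathbb F|$.

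Take $|\mathbb F|$ to be the least power of two that is at least $6M$. If the verifier may reread old coins, it stores only $O(1)$ field elements and its position in the schedule. This is the small-space verifier of~\cite{shamir}. Its polynomially many configurations form the layered graph of a coin game. Prover messages are edges without conditions. A challenge consists of coins whose indices come after the corresponding message, and it is read or reread one bit at a time through edges with conditions. Rejecting configurations precede the last layer and have no outgoing edge.

This game is constructed in polynomial time. It can be won for all coin sequences if the formula is true, and with probability at most $\frac12$ otherwise.

\subsection{From coin games to entropy}

Choose $n=m^j\ge8$ at least as large as the number of signal coordinates, the number of checks, and all coefficients in Section~\ref{sec:game}. Apply Lemma~\ref{lem:embed} with $s_k$ equal to the vector of residuals divided by $n$, padded with zeros. Let $\varepsilon_0$ be as in Appendix~\ref{ap:memory}.

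Suppose the formula is true. Run the register exactly. At every time $k_0$, start a winning play with coins $\sigma_t=(-1)^{y_{k_0+t}}$. For an edge $e$ leaving layer $t$, let $f_k(e)$ indicate whether the play started at time $k-t$ uses $e$, and let $f'_k(e)$ be the slack in~\eqref{eq:guard}. Then $s_k=0$ for $k>T$, and~\eqref{eq:embed} gives $V_\infty\le\varepsilon_0$.

Conversely, suppose that some policy has $\J_\infty<2\varepsilon_0$. Then $\operatorname{avg}\E\|s_k\|_2^2\le3n^{-10}$. Since $T\le n$, there is $k_0\ge1$ for which the total residual
\[
Z:=\sum_{t=0}^{T-1}n\|s_{k_0+t}\|_1
\]
has mean at most $2n^{-5/2}$. By~\eqref{eq:small}, replacing $y_{k_0:k_0+T-1}$ by independent uniform letters multiplies this mean by at most $(1-16n^2b)^{-T}\le2$.

We now define a player for the coin game. It samples $y_{0:k_0-1}$ from its law under the policy, and turns each coin $\sigma_t$ into a uniform letter $y_{k_0+t}$ of that parity. For a vertex $v$ in layer $t$, let $\mathrm{out}(v)$ and $\mathrm{in}(v)$ be the left and right sides of~\eqref{eq:source} or~\eqref{eq:flow} at time $k_0+t$. At $v$, the player takes edge $e$ with probability $f_{k_0+t}(e)/\max\{\mathrm{in}(v),\mathrm{out}(v)\}$, and otherwise gives up. Here $0/0$ is read as $0$. This uses only the coins seen so far.

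Fix all the letters. By induction on the layer, the player reaches $v$ with probability at most $\mathrm{in}(v)$, and takes $e$ with probability at most $f_{k_0+t}(e)$. It thus gives up at $v$ with probability at most $\max\{\mathrm{in}(v)-\mathrm{out}(v),0\}$. These terms sum to at most $Z$.

If the condition on $e$ is false, then $f_{k_0+t}(e)$ is at most the absolute residual of~\eqref{eq:guard} plus $\frac12|c_{k_0+t}(t-t')-\sigma_{t'}|$. Telescoping the register checks bounds this by $Z$. There are at most $n$ edges, so the player loses with probability at most $(n+1)Z$. The mean of this bound is at most $8n^{-3/2}<\frac12$. Hence the formula is true.

An approximation of $V_\infty$ within $\varepsilon=\varepsilon_0/3$ therefore decides the formula. For (i), take $j=1$ and an even $m=n$, so that $m$ and $1/\varepsilon$ are polynomial in the length of the formula. For (ii), fix $m$ and take the least admissible $j$. Then $n$ is polynomial in that length, and $\log(1/\varepsilon)=O((\log n)^2)$. An algorithm with the excluded running time would decide the formula, and in particular 3-SAT, in time $n^{O(1)}\exp(n^{o(1)})$. This contradicts ETH. \qed

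\end{document}
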